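# FINITE TERMINATION FOR ANALYTIC MODEL FUNCTIONS OF KNOWN FORM

Claude

*Autonomous unpublished manuscript*

Let the objective function be $f(Ax+b,s)$, where $f$ is a known real analytic function of $n\ge2$ variables and $k$ parameters, while the nonsingular matrix $A$ and the vectors $b,s$ are unknown. Suppose that its Hessian matrix is positive definite at some point. We prove that values and gradients at $n+k+O(n^{3/4})$ random points suffice, with probability one, to recover the objective function and its global minimizers exactly. The constant does not depend on $f$. Conversely, $n$ evaluations are necessary for every model that is analytic on the whole space, is constant on no line and has at most countably many minimizers. The bounds count evaluations, not arithmetic operations.

## 1. INTRODUCTION

We study objective functions

$$F(x)=f(Ax+b,\,s),\qquad x\in R^n,\quad n\ge 2, \tag{1.1}$$

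where the *model function* $f$ is given and $\theta=(A,b,s)$ is unknown. Here $A$ is a nonsingular matrix of order $n$, $b\in R^n$ and $s\in R^k$ with $k\ge0$. The function $f$ is real analytic on $R^n\times R^k$. To include conic functions, we also allow an open subset of $R^n\times R^k$, provided each $f(\cdot,s)$ has a convex domain and cannot be continued analytically across any boundary point of it. An *evaluation* returns the exact value and gradient of $F$ at one point of its domain.

The choice $f(y,s)=\frac12\|y\|^2+s$ gives the strictly convex quadratic functions, which can be minimized with $n+1$ evaluations. Finite termination has been carried over to other classes one at a time: to homogeneous functions by Jacobson and Oksman [9], and to nonlinearly scaled quadratics in [5] and [1]. Lukšan [10], [11] obtained it for the extended conic functions, which generalize the conic functions used by Davidon [6]. Each of these methods rests on an identity peculiar to its class. The algorithms of [10] also need the partial derivatives of the model at the current point, and these are recovered there from a scalar equation that is derived separately for the power type and for the exponential type.

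This leads to the question of which model functions admit termination after about $n$ evaluations. We show that no special identity is needed.

**(A)** For every function (1.1), $2n+k+1$ evaluations at random points suffice to recover $F$ with probability one. If the Hessian matrix of $F$ is positive definite at some point, then

$$n+k+2+\lfloor 3n^{3/4}\rfloor \tag{1.2}$$

evaluations suffice. The Hessian condition holds whenever the set of global minimizers is nonempty and compact.

**(B)** Let $k=0$, and let $f$ be analytic on $R^n$, be constant on no line and have at most countably many global minimizers. Then no method, even an adaptive and randomized one, minimizes all functions (1.1) with fewer than $n$ evaluations.

Thus every coercive analytic function with finitely many global minimizers, when known up to an affine change of variables, costs $(1+o(1))n$ evaluations, as a quadratic does. Convexity and line searches are not used. The method solves a system of nonlinear equations and minimizes the known model, and we do not bound the work of these two operations. Models containing an unknown function of their own are not covered.

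Counting the $n^2+n+k$ unknowns does not prove (A), because gradient data are in general dependent. For a quadratic, the $i$-th evaluation gives only $n+2-i$ new numbers. For a function of $x_1$ alone, it gives at most two. The general identification theorem of Sontag [13] gives $2r+1$ experiments for $r$ parameters, which is of order $n^2$ here; see [3] for recent results of this kind. Nearly linear numbers of gradients are known to suffice for special models, such as the two-layer networks of [12].

The linearization of our problem is a question about secant varieties. We use the stationarity argument of Ådlandsvik [2], in the form given by Blomenhofer and Casarotti [4]. The bounds of [4] require an irreducible group action, which is absent here. They also contain an additive term of size $n$, and removing this term is the main step of the present paper.

Section 2 treats the linearized problem and gives the bound $2n$. Section 3 lowers it to $n+O(n^{3/4})$ by means of a nonlinear Krylov process. Section 4 passes to global uniqueness and describes the algorithm. Section 5 contains the lower bounds, and Section 6 returns to the extended conic functions.

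Two standard facts are used throughout. The zero set of a nonzero analytic function on a connected analytic manifold lies in a countable union of analytic hypersurfaces. Hence, by induction on the dimension, the common zero set of any family of analytic functions is a countable union of analytic manifolds.

## 2. BASIC ESTIMATE

Let $F$ be analytic on a convex open set $D$, with gradient $g$ and Hessian matrix $G$. The first order changes of $F$ under affine changes of variables form the linear space

$$V=V(F)=\{\,g(x)^T(Kx+a):\ K\in R^{n\times n},\ a\in R^n\,\}. \tag{2.1}$$

We write $\rho(F)=\dim V$ and call the pair $(h(x),\nabla h(x))$ the *jet* of a function $h$ at $x$.

Let $T_x$ be the subspace of the dual space $V^*$ spanned by the $n+1$ components of the jet at $x$. Define $r_0=0$ and

$$r_i=\max_{x_1,\dots,x_i\in D}\dim (T_{x_1}+\dots+T_{x_i}),\qquad d_i=r_i-r_{i-1}. \tag{2.2}$$

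By analyticity, the maximum is attained on an open set of full measure in $D^i$. Let $\nu=\nu(F)$ be the least $i$ with $r_i=\rho(F)$. Thus the jets at almost any $\nu$ points determine an element of $V$. None of these numbers changes if we make an affine change of variables or shrink $D$.

The *rank* of a subspace $V'\subset V$ is the largest dimension, over $x\in D$, of the space of jets of its elements at $x$.

**Lemma 2.1.** A subspace $V'\subset V$ of rank $d>0$ has dimension at most $nd$.

*Proof.* Take a nonzero $h_0\in V'$ and a point at which $h_0\ne0$ and the rank is attained. Let $\Phi$ be the map whose components are the quotients $h/h_0$, where $h$ runs through a basis of $V'$. Near the chosen point, $\Phi$ has constant rank $d-1$. Let $\Pi$ be an affine subspace of dimension $d-1$ through this point, transversal to the level set of $\Phi$. It meets all nearby level sets. Therefore an element of $V'$ that vanishes on $\Pi\cap D$ vanishes on an open set, and so it is zero.

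Hence restriction to $\Pi$ is injective on $V'$. By (2.1), every restriction is a combination of the $n$ components of $g$ with coefficients that are affine functions on $\Pi$. The affine functions on $\Pi$ form a space of dimension $d$. □

The next lemma is the stationarity argument of [2] and [4], adapted to our setting.

**Lemma 2.2.** The sequence $d_i$ is nonincreasing, and $d_i>0$ for $i\le\nu$. If $d_i=d_{i+1}=d>0$, then $V$ has a subspace of rank $d$ and dimension at least $(i+1)d$.

*Proof.* Choose a dense sequence $z_1,z_2,\dots$ in $D$ such that every finite subfamily attains the maximum in (2.2). Independent random points with a positive density have this property almost surely. Write $T_\alpha=T_{z_\alpha}$ and $Y_I=\sum_{\alpha\in I}T_\alpha$. Then

$$d_i=r_1-\dim(T_\alpha\cap Y_I)\qquad\text{for } |I|=i-1,\ \alpha\notin I. \tag{2.3}$$

This gives the monotonicity. If $d_i=0$, then $Y_I$ contains every $T_\alpha$. By density $Y_I=V^*$, so that $i>\nu$.

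Now let $d_i=d_{i+1}=d>0$. By (2.3), the space $T_\alpha\cap Y_I$ does not change when one index other than $\alpha$ is added to $I$. Exchanging indices one at a time, we see that this space does not depend on $I$. Denote it by $Z_\alpha$ and put $Z=\sum_\alpha Z_\alpha$.

Every $Y_I$ with $|I|=i-1$ contains every $Z_\alpha$, whether or not $\alpha\in I$. Hence $Z\subset Y_I$ and $T_\alpha\cap Z=Z_\alpha$, so the image of each $T_\alpha$ in $V^*/Z$ has dimension $d$. If $|J|=i$ and $\alpha\notin J$, then $T_\alpha\cap Y_J\subset Z\subset Y_J$. Therefore the images of $T_1,\dots,T_{i+1}$ form a direct sum.

The annihilator $V'\subset V$ of $Z$ has the dual space $V^*/Z$, so $\dim V'\ge(i+1)d$. Its jets form a space of dimension $d$ at every point of a dense set, so its rank is $d$. □

**Theorem 2.1.** For every analytic $F$ we have $\nu\le2n$. Moreover, if $t=\nu-n-1>0$, then

$$\tfrac12\,t(t+1)\le\rho(F)-r_{n+1}. \tag{2.4}$$

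*Proof.* By the two lemmas, $d_i=d_{i+1}>0$ implies $i+1\le n$. Consequently, if $\nu>n$, then

$$n+1\ge d_n>d_{n+1}>\dots>d_\nu\ge1 .$$

This gives $\nu\le2n$. It also gives (2.4), since $\rho(F)-r_{n+1}=d_{n+2}+\dots+d_\nu$. □

## 3. A NONLINEAR KRYLOV PROCESS

In view of (2.4), it remains to find $n+1$ points whose jets determine all but $O(n^{3/2})$ dimensions of $V$. We generate them as in the Lanczos process, each gradient supplying the next direction. Information is lost only when the process breaks down and has to be restarted. We show that, apart from $O(\sqrt n)$ restarts, almost all of the loss consists of symmetries of $F$, which need not be determined. These points are used only in the proof.

Suppose in this section that $G$ is positive definite at some point. After an affine change of variables, we may assume that $D$ is a ball centred at the origin and that $G(0)=I$. Define

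$$p(x)=g(x)-g(0),\qquad R(K,x)=K^Tp(x)+G(x)Kx , \tag{3.1}$$

so that $R(K,x)$ is the gradient of $p(x)^TKx$. Let $\mathcal S$ be the space of skew-symmetric matrices $\Omega$ for which $p(x)^T\Omega x$ vanishes identically. Then $R(\Omega,x)=0$ for all $\Omega\in\mathcal S$ and all $x$. Arguments of functions are always understood to lie in $D$.

The first lemma gives a test for symmetry on a subspace of small dimension. Its proof differentiates with respect to a moving hyperplane, a device familiar from the theory of generic initial ideals [8].

**Lemma 3.1.** There is a subspace $U\subset R^n$ of dimension $m\le\sqrt{2n}$ with the following property. If $\Omega$ is skew-symmetric and

$$\Omega p(y)=0,\qquad \Omega G(y)=G(y)\Omega\qquad\text{for all }y\in U, \tag{3.2}$$

then $\Omega\in\mathcal S$.

*Proof.* (a) Let $W$ be the space of functions $z^Tp(x)$, $z\in R^n$. For a subspace $U$, let $\beta(U)$ be the dimension of the space $W|_U$ of restrictions to $U$. Let $\beta_i$ be the maximum of $\beta(U)$ over subspaces of dimension $i$. By analyticity, it is attained on a dense open set of such subspaces. We have $\beta_0=0$, $\beta_1\ge1$ and $\beta_i\le n$.

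Let $m$ be the least index with $\beta_{m+1}\le\beta_m+m$. Such an index $m<n$ exists, since otherwise $\beta_n\ge n(n+1)/2>n$. Clearly $m\ge1$ and $m(m+1)/2\le\beta_m\le n$.

Choose a subspace $U'$ of dimension $m+1$ with $\beta(U')=\beta_{m+1}$ that contains a hyperplane attaining $\beta_m$. Use coordinates $(y,t)\in R^m\times R$ on $U'$ in which this hyperplane is $t=0$. For small $c\in R^m$, the hyperplane $U_c=\{t=c^Ty\}$ also attains $\beta_m$. Hence the elements of $W|_{U'}$ that vanish on $U_c$ form a space of dimension at most $m$.

(b) We claim that, for some small $c$, no nonzero element of $W|_{U'}$ vanishes on $U_c$ together with its derivative with respect to $t$. Suppose the contrary. The vanishing conditions are linear equations whose coefficients are analytic in $c$. On a small open set of vectors $c$ where their rank is maximal, they have a nonzero solution $w_c$ that depends analytically on $c$.

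Let $e\ge2$ be the least order of vanishing of $w_c$ along $U_c$ for $c$ in this set. With $\tau=t-c^Ty$, we have

$$w_c=a_c(y)\,\tau^e+O(\tau^{e+1}),\qquad \frac{\partial w_c}{\partial c_i}=-e\,y_i\,a_c(y)\,\tau^{e-1}+O(\tau^{e}),\quad 1\le i\le m .$$

Take $c$ such that $a_c$ is not identically zero. These $m+1$ functions belong to $W|_{U'}$, vanish on $U_c$ and are linearly independent. This contradicts (a).

(c) Let $U=U_c$ be given by (b), and let $x^0\in U'\setminus U$ lie in $D$. Consider the linear map on $W$ given by

$$w\mapsto\big(w|_U,\ (x^T\nabla w)|_U\big), \tag{3.3}$$

where $x$ is a fixed vector. By (b), its rank is $\beta_{m+1}$ for $x=x^0$, so the rank is at least $\beta_{m+1}$ for all $x\in R^n$ near $x^0$. On the other hand, (3.3) factors through restriction to the span of $U$ and $x$, and this restriction has rank at most $\beta_{m+1}$. The two maps therefore have the same kernel.

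Thus, for $x$ near $x^0$, every vector $z$ orthogonal to $p(y)$ and $G(y)x$ for all $y\in U$ is orthogonal to $p(x)$. If (3.2) holds, then $G(y)\Omega$ is skew-symmetric, and $z=\Omega x$ is such a vector. Hence $p(x)^T\Omega x=0$ near $x^0$, and so everywhere. □

Call a subspace $E$ *invariant* if $p(x)\in E$ for all $x\in E$. We construct subspaces $0=E_0\subset E_1\subset\dots\subset E_n=R^n$ with $\dim E_j=j$, and points $x_j\in E_j$, by the following rules.

- If $E_j$ is not invariant, then $x_j$ satisfies $p(x_j)\notin E_j$, and $E_{j+1}$ is spanned by $E_j$ and $p(x_j)$.
- If $E_j$ is invariant and $j<n$, then $j$ is called a *restart*, and $E_{j+1}$ is spanned by $E_j$ and a freely chosen vector outside $E_j$.

In particular, $j=0$ is a restart.

**Lemma 3.2.** However the vectors are chosen at the restarts, the points can be chosen so that the space $\mathcal K=\{K:\ R(K,x_j)=0,\ 1\le j\le n\}$ satisfies

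$$\dim\mathcal K\le\sum_{j\ \text{restart}}(n-j-1). \tag{3.4}$$

*Proof.* Define

$$\mathcal K_j=\{K:\ R(K,x_i)=0\ \text{ for }1\le i\le j,\quad (K+K^T)E_j^\perp=0\}.$$

Then $\mathcal K_n=\mathcal K$. The space $\mathcal K_0$ consists of the skew-symmetric matrices and has dimension $\sum_{j=0}^{n-1}(n-j-1)$. It suffices to choose $x_j$ so that $\dim\mathcal K_j\le\dim\mathcal K_{j-1}$, with a decrease of at least $n-j-1$ when $E_j$ is not invariant.

(a) Suppose that $E_j$ and $x_1,\dots,x_{j-1}$ have been constructed. Then $x_i$ and $p(x_i)$ lie in $E_j$ for $i<j$. Let $P$ be the orthogonal projector onto $E_j$, and let $u$ be a unit vector in $E_j\cap E_{j-1}^\perp$. For $z\in E_j$ and small $\varepsilon\ne0$, consider the linear system

$$R(K,x_i)=0\ \ (i<j),\qquad (K+K^T)E_j^\perp=0,\qquad \varepsilon^{-1}PR(K,\varepsilon z)=0. \tag{3.5}$$

Its coefficients extend continuously to $\varepsilon=0$, where the last equation becomes $P(K+K^T)z=0$. By the second equation, the range of $K+K^T$ lies in $E_j$, so $P$ can then be omitted. For $(\varepsilon,z)=(0,u)$ the solution space is therefore $\mathcal K_{j-1}$. For all nearby $(\varepsilon,z)$, the solution space $\mathcal K'$ satisfies $\dim\mathcal K'\le\dim\mathcal K_{j-1}$.

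The corresponding points $\varepsilon z$ with $\varepsilon\ne0$ fill an open subset of $E_j$. Take $x_j$ in this subset. If $E_j$ is not invariant, analyticity allows us to take it with $p(x_j)\notin E_j$. In either case, $\mathcal K_j$ is the kernel of the map $K\mapsto R(K,x_j)$ on $\mathcal K'$.

(b) Suppose that $E_j$ is not invariant. Let $\Omega$ be skew-symmetric with $\Omega E_j=0$. For $x\in E_j$ we have $R(\Omega,x)=-\Omega p(x)$. This vector lies in $E_j^\perp$, and it is zero for $x=x_i$ with $i<j$. Hence $\Omega\in\mathcal K'$.

Since $p(x_j)\notin E_j$, the vectors $\Omega p(x_j)$ run through the whole of $E_{j+1}^\perp$. The map $K\mapsto R(K,x_j)$ therefore has rank at least $n-j-1$ on $\mathcal K'$. □

**Lemma 3.3.** The vectors at the restarts can be chosen so that

$$\dim\mathcal K-\dim\mathcal S\le(m+1)n .$$

*Proof.* (a) Let $U$ be given by Lemma 3.1. At a restart $j$ with $U\not\subset E_j$, choose a vector of $U\setminus E_j$. There are at most $m$ such restarts, and they contribute at most $mn$ to (3.4). Call the other restarts *late*.

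(b) Let $\mathcal M$ be the matrix algebra generated by $I$ and all $G(y)$, $y\in U$. If $E\supset U$ is invariant, then differentiating the inclusion $p(E)\subset E$ gives $G(y)E\subset E$ for $y\in U$. The generators are symmetric, so $\mathcal M$ preserves both $E$ and $E^\perp$.

At a late restart $j$, choose $u\in E_j^\perp$ for which the dimension of $\mathcal Mu$ is as large as possible. Let $j'$ be the next restart, or $j'=n$ if there is none. Then $\mathcal Mu\subset E_j^\perp\cap E_{j'}$.

Let $v\in E_{j'}^\perp$. We show that

$$M\in\mathcal M,\quad Mu=0\qquad\Longrightarrow\qquad Mv=0. \tag{3.6}$$

Let $M_1u,\dots,M_qu$ be a basis of $\mathcal Mu$. If $Mv\ne0$, then $Mv$ is independent of this basis, because it lies in $E_{j'}^\perp$. For small $\varepsilon\ne0$, the vectors $M_i(u+\varepsilon v)$ and $Mv=\varepsilon^{-1}M(u+\varepsilon v)$ are then $q+1$ independent elements of $\mathcal M(u+\varepsilon v)$. This contradicts the choice of $u$.

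(c) By (3.6), we can define a matrix $B$ by $BMu=Mv$ for $M\in\mathcal M$, and $B=0$ on $(\mathcal Mu)^\perp$. It commutes with the symmetric generators of $\mathcal M$, and hence so does $B^T$. Furthermore $BE_j=0$. Since the range of $B$ lies in $E_{j'}^\perp$, we also have $B^TE_{j'}=0$.

The matrix $\Omega=B-B^T$ thus satisfies $\Omega E_j=0$ and $\Omega u=v$. As $p(y)\in E_j$ for $y\in U$, Lemma 3.1 gives $\Omega\in\mathcal S$.

(d) Put $\mathcal S_i=\{\Omega\in\mathcal S:\Omega E_i=0\}$. The map $\Omega\mapsto\Omega u$ on $\mathcal S_j$ vanishes on $\mathcal S_{j'}$, and by (c) its range contains $E_{j'}^\perp$. Therefore $\dim\mathcal S_j-\dim\mathcal S_{j'}\ge n-j'$. Summing over the late restarts gives $\dim\mathcal S\ge\sum(n-j')$. Together with (3.4) and (a), this yields

$$\dim\mathcal K-\dim\mathcal S\le mn+\sum_{j\ \text{late}}(j'-j-1)\le mn+n. \qquad\square$$

**Theorem 3.1.** If $F$ is analytic and its Hessian matrix is positive definite at some point, then

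$$\nu(F)\le n+1+3n^{3/4}.$$

*Proof.* Take the points given by Lemmas 3.2 and 3.3. Let $V_0$ consist of the elements of $V$ whose jets vanish at $0,x_1,\dots,x_n$. Then $\rho(F)-r_{n+1}\le\dim V_0$.

The elements of $V_0$ that can be written as $h=g(x)^TKx$ form a subspace $V_1$ of codimension at most $n$. Let $\mathcal L$ be the space of all matrices $K$ that give such elements. For $K\in\mathcal L$ we have $K^Tg(0)=\nabla h(0)=0$, and so $h=p(x)^TKx$. It follows that $\mathcal L\subset\mathcal K$, and that $h=0$ for $K\in\mathcal L\cap\mathcal S$. Since $\mathcal S\subset\mathcal K$, we obtain

$$\dim V_1\le\dim\mathcal L-\dim(\mathcal L\cap\mathcal S)\le\dim\mathcal K-\dim\mathcal S .$$

By Lemma 3.3, $\rho(F)-r_{n+1}\le(m+2)n\le2\sqrt2\,n^{3/2}$. If $t=\nu-n-1>0$, then (2.4) gives $t^2\le4\sqrt2\,n^{3/2}<9n^{3/2}$. □

The hypothesis of Theorem 3.1 holds if the set of global minimizers of $F$ is nonempty and compact. Indeed, take a compact neighbourhood of this set in the domain. For small $\varepsilon>0$, the function $F(x)-\varepsilon\|x\|^2$ attains its minimum over this neighbourhood at an interior point, and $G-2\varepsilon I$ is positive semidefinite there.

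## 4. THE MINIMIZATION METHOD

Write $F_\theta$ for the function (1.1) with parameters $\theta$, and let $F$ be the true objective function, with its full domain $D$.

If $F_\theta$ and $F$ agree on a nonempty open set, then they are the same function with the same domain. Indeed, they agree on the intersection of their domains, which is convex. If the domains differed, one of them would contain a boundary point of the other, and we would obtain an analytic continuation across that point.

The role of the quasi-Newton equations is played by the interpolation conditions

$$f(Ax_j+b,s)=F(x_j),\qquad A^T\nabla_yf(Ax_j+b,s)=g(x_j),\qquad 1\le j\le N. \tag{4.1}$$

They include the requirement that every $x_j$ lie in the domain of $F_\theta$. When $k>0$, they can have false solutions (see Theorem 5.2). We exclude these by preferring the most symmetric solution, that is, the one with the least $\rho(F_\theta)$. This number depends only on $s$.

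**Theorem 4.1.** Let $F$ be a function (1.1) and let $N\ge\nu(F)+k+1$. For almost every $(x_1,\dots,x_N)\in D^N$, every solution $\theta$ of (4.1) with $\rho(F_\theta)\le\rho(F)$ satisfies $F_\theta=F$.

*Proof.* Write $\rho=\rho(F)$ and $X=(x_1,\dots,x_N)$. We may assume that $N=\nu+k+1$.

(a) Let $\mathcal Z$ be the set of pairs $(X,\theta)$ that satisfy (4.1), $\rho(F_\theta)\le\rho$ and $F_\theta\ne F$. The last condition is open, since it means that the two functions differ at a common point of their domains. The other conditions are locally analytic equations. In particular, $\rho(F_\theta)\le\rho$ says that all minors of order $\rho+1$ vanish in the matrices of values of the generators of $V(F_\theta)$ at points of a small ball. Hence $\mathcal Z$ is a countable union of analytic manifolds.

Suppose that the projection of $\mathcal Z$ to $D^N$ is not a null set. By Sard's theorem, the projection of one of these manifolds is a submersion at some point. There is then an analytic map $\theta(X)$, defined on an open set, with $(X,\theta(X))\in\mathcal Z$. Let $J$ assign to a function its jets at $x_1,\dots,x_\nu$. After shrinking the open set, we may assume that $J$ is injective on $V(F)$.

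(b) Fix $X$ in this set, and put $\theta=\theta(X)$ and $\Delta=F_\theta-F$. Let $\mathcal T$ be the span of the derivatives of $F_\theta$ with respect to the components of $\theta$. The derivatives with respect to $A$ and $b$ span $V(F_\theta)$, so $\dim\mathcal T\le\rho+k$.

For $\xi=(\xi_1,\dots,\xi_N)$, let $h_\xi\in\mathcal T$ be the derivative of $F_{\theta(X)}$ as $X$ moves in the direction $\xi$. Differentiating the identities $\Delta(x_j)=0$ and $\nabla\Delta(x_j)=0$, we obtain

$$h_\xi(x_j)=0,\qquad \nabla h_\xi(x_j)+\nabla^2\Delta(x_j)\,\xi_j=0. \tag{4.2}$$

Take $\xi_j=Kx_j+a$. The function $\nabla\Delta(x)^T(Kx+a)$ has the jet $(0,\nabla^2\Delta(x_j)\xi_j)$ at $x_j$. Thus (4.2) gives

$$J\big(g(x)^T(Kx+a)\big)=J\big(h_\xi+\nabla F_\theta(x)^T(Kx+a)\big).$$

Since $K$ and $a$ are arbitrary, $JV(F)\subset J\mathcal T$. Hence $J$ has rank at least $\rho$ on $\mathcal T$, and its kernel in $\mathcal T$ has dimension at most $k$.

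(c) Now hold $x_1,\dots,x_\nu$ fixed and vary the remaining $k+1$ points. By (4.2), the corresponding functions $h_\xi$ lie in the kernel of $J$. The map $\xi\mapsto h_\xi$ therefore has rank at most $k$.

Take a position of the points at which this rank has its largest value $q\le k$. Choose $z_1,\dots,z_q$ so that the $q$ functions $X\mapsto F_{\theta(X)}(z_i)$ have independent differentials there. Near that position, their common level set is a connected manifold of codimension $q$ in $(R^n)^{k+1}$. By the maximality of $q$, we have $h_\xi=0$ for all its tangent vectors $\xi$. So $\Delta$ is one and the same nonzero analytic function along this manifold.

Each of the $k+1$ moving points lies in the zero set of $\Delta$. The manifold must then have codimension at least $k+1$, a contradiction. □

These results lead to the following algorithm. If $D\ne R^n$, we suppose that some ball contained in $D$ is known.

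**Algorithm 4.1.**

*Step 1:* Choose the number $N$ and set $j:=1$.

*Step 2:* Choose a ball contained in $D$. Its centre and its positive radius may depend in any measurable way on the previous evaluations. Draw $x_j$ uniformly from this ball, and evaluate $F(x_j)$ and $g(x_j)$.

*Step 3:* If $j<N$, set $j:=j+1$ and return to Step 2.

*Step 4:* Among the solutions $\theta=(A,b,s)$ of (4.1), take one for which $\rho(f(\cdot,s))$ is least.

*Step 5:* Take a global minimizer $y^*$ of the known function $f(\cdot,s)$, and return $x^*:=A^{-1}(y^*-b)$.

**Theorem 4.2.** Let $F$ be a function (1.1). Suppose either that $N\ge2n+k+1$, or that $N\ge n+k+2+\lfloor3n^{3/4}\rfloor$ and the Hessian matrix of $F$ is positive definite at some point. Then, with probability one, Step 4 gives $F_\theta=F$. In that event, if $F$ attains its infimum, $x^*$ is a global minimizer of $F$.

*Proof.* By Theorems 2.1 and 3.1, $N\ge\nu(F)+k+1$. Each point has a density conditional on the preceding ones, so $(x_1,\dots,x_N)$ almost surely avoids the null set of Theorem 4.1. The true parameters solve (4.1), so the selected solution satisfies $\rho(F_\theta)\le\rho(F)$. Theorem 4.1 now gives $F_\theta=F$. □

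The theorem holds for every value of the parameters, including those at which the model has additional symmetries. The exceptional null set may depend on $F$. The centres in Step 2 can be the iterates of any descent method, and the radii can be arbitrarily small.

If $k=0$, every solution of (4.1) is acceptable, and $y^*$ can be found once in advance. In this case the Jacobian matrix of (4.1) almost surely has constant rank near the true parameters, since its rank never exceeds $\rho(F)$ and equals $\rho(F)$ at those parameters. For an analytic system with constant rank near a solution, Newton's method with the Moore–Penrose inverse converges quadratically to a solution from all sufficiently close starting values [7]. This gives a local way to carry out Step 4 without further evaluations.

## 5. LOWER BOUNDS

In this section a method may know $f$, choose its points adaptively and use random numbers. We require only that its rules be measurable.

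**Theorem 5.1.** Let $f:R^n\to R$ be analytic, be constant on no line and have at most countably many global minimizers. Suppose that a method makes at most $n-1$ evaluations and then returns a point. Then, for almost every $(A,b)$, this point is a global minimizer of $f(Ax+b)$ with probability zero.

*Proof.* Write $Lx=Ax+b$, and let the entries of $A$ and $b$ be independent standard normal variables. By Fubini's theorem, it suffices to show that a deterministic method making exactly $n-1$ evaluations fails almost surely.

(a) At the $j$-th evaluation, reveal first $y_j=Lx_j$ and then $A^T\nabla f(y_j)$. These vectors determine the value and the gradient. Each of them is a linear function of $L$ whose coefficients are determined by the earlier observations. By induction, the conditional distribution of $L$ is a nondegenerate normal distribution on the affine space of maps that reproduce the observations.

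For $i\ge1$, let $X_i$ and $Y_i$ be the affine hulls of $x_1,\dots,x_i$ and of $y_1,\dots,y_i$. Let $Q_i$ be the orthogonal complement of $\nabla f(y_1),\dots,\nabla f(y_i)$, so that $\dim Q_i\ge n-i$.

If $x\in X_i$, then $Lx\in Y_i$. If $x\notin X_i$, then $Lx$ is conditionally nondegenerate normal on a translate of $Q_i$. To see this, note that the difference of two maps consistent with the observations takes its values in $Q_i$. Conversely, we may add to $L$ any map $\lambda(\cdot)v$, where $v\in Q_i$ and $\lambda$ is an affine function vanishing on $X_i$.

(b) We prove by induction that, for $1\le i\le n-1$, the following statements hold almost surely:

1. $Y_i$ contains no global minimizer of $f$.
2. No nonzero vector of $Q_i$ is parallel to $Y_i$.

Both hold for $i=1$, since $Y_1$ is a single point with a density in $R^n$. Suppose that they hold for some $i\le n-2$. If $x_{i+1}\in X_i$, then $Y_{i+1}=Y_i$ and $Q_{i+1}\subset Q_i$, so both persist. Otherwise $y_{i+1}$ has a density on a translate $\Pi$ of $Q_i$, and $\dim\Pi\ge2$.

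If a minimizer $y^*$ lies in $Y_{i+1}$, then $y_{i+1}$ lies in the affine hull of $Y_i$ and $y^*$. By statement 2, this hull meets $\Pi$ in at most a line. There are at most countably many minimizers, so statement 1 persists almost surely.

Suppose that a nonzero vector of $Q_{i+1}$ is parallel to $Y_{i+1}$. It is not parallel to $Y_i$, so after scaling it equals $y_{i+1}-z$ with $z\in Y_i\cap\Pi$. By statement 2 there is at most one such $z$, and it is determined before $y_{i+1}$ is revealed. The point $y_{i+1}$ is then a zero of the analytic function $\nabla f(y)^T(y-z)$ on $\Pi$. This function is not identically zero, since otherwise $f$ would be constant on the lines of $\Pi$ through $z$. Hence statement 2 also persists almost surely.

(c) Let $x$ be the returned point. If $x\in X_{n-1}$, then $Lx$ is not a minimizer, by statement 1. Otherwise $Lx$ has a density on an affine subspace of positive dimension, and it almost surely avoids the countable set of minimizers. □

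Theorems 4.2 and 5.1, with the observation following Theorem 3.1, give the two-sided result.

**Corollary 5.1.** Let $f:R^n\to R$ be analytic, tend to $+\infty$ at infinity and have finitely many global minimizers. Let $N(f)$ be the least number of evaluations with which a randomized method finds, with probability one, a global minimizer of each function $f(Ax+b)$ with $A$ nonsingular. Then

$$n\le N(f)\le n+2+3n^{3/4}.$$

The next theorem shows that Theorem 4.2, in its stated generality, has no deterministic counterpart.

**Theorem 5.2.** Let $k=n$ and

$$f(y,s)=\|y\|^2-\sin^2\Big(\sum_{i=1}^n s_iy_i^2\Big).$$

Algorithm 4.1 minimizes every function of this model, with probability one, using $2n+O(n^{3/4})$ evaluations. Every deterministic method needs at least $n(n+1)/2$ evaluations for some function of the model.

*Proof.* The function $f(\cdot,s)$ is coercive and has the Hessian matrix $2I$ at the origin, so Theorem 4.2 applies.

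Suppose that a correct deterministic method, applied to $\|x\|^2$, returns the origin after evaluations at fewer than $n(n+1)/2$ points $x_j$. There is a nonzero symmetric matrix $C$ with $x_j^TCx_j=0$ for all $j$. The function $\|x\|^2-\sin^2(\lambda x^TCx)$ belongs to the model and has the same jets at these points, so the method again returns the origin. But for large $\lambda$ this function takes negative values, while its value at the origin is zero. □

The same construction shows that the selection rule in Step 4 cannot be omitted.

## 6. APPLICATION TO EXTENDED CONIC FUNCTIONS

An extended conic function has the form $F(x)=\varphi(q(x),l(x))$, where $q$ is a strictly convex quadratic and $l$ is affine. Write $q(x)=\frac12\|Ax+b\|^2+s_1$. An orthogonal transformation of $y=Ax+b$ makes $l$ depend on $y_1$ only. Thus $F$ has the form (1.1) with $k=3$ and

$$f(y,s)=\varphi\big(\tfrac12\|y\|^2+s_1,\ s_2y_1+s_3\big). \tag{6.1}$$

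The assumptions of Section 1 hold for every $\varphi$ analytic on $R^2$, in particular for the exponential type $\varphi(q,l)=qe^l$ of [10]. They also hold for the power type $\varphi(q,l)=ql^\gamma$ on $l>0$ when $\gamma$ is not a nonnegative integer. Indeed, $q$ is nonzero on a dense subset of the hyperplane $l=0$, which prevents continuation across it. The conic functions correspond to $\gamma=-2$.

**Corollary 6.1.** Let $\varphi$ be a known function of one of these kinds, and let $q$ and $l$ be unknown. If the set of global minimizers of $\varphi(q(x),l(x))$ is nonempty and compact, then Algorithm 4.1 finds one of them, with probability one, after $n+5+\lfloor3n^{3/4}\rfloor$ evaluations.

*Proof.* Apply Theorem 4.2 with $k=3$ to (6.1), using the observation following Theorem 3.1. □

The corollary needs neither the values of $\partial\varphi/\partial q$ and $\partial\varphi/\partial l$ at the iterates nor the condition $\partial\varphi/\partial q>0$. It uses no perfect or global line search and has no singular case. Where the explicit updates of [10] apply, they remain far cheaper in arithmetic.

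The quadratic in (6.1) plays no part in the proof. It can be replaced, for example, by a fixed polynomial of any degree or by a sum $\sum\psi_i(y_i)$ of known analytic functions. If the set of global minimizers is still nonempty and compact, the same bound holds. We do not know whether the term $3n^{3/4}$ in (1.2) can be replaced by a constant.

## REFERENCES

[1] J. Abaffy and F. Sloboda: Imperfect conjugate gradient algorithms for extended quadratic functions. Numer. Math. 42 (1983), 97–105.

[2] B. Ådlandsvik: Varieties with an extremal number of degenerate higher secant varieties. J. Reine Angew. Math. 392 (1988), 16–26.

[3] G. S. Alberti, D. Poletti, S. Sanna and M. Santacesaria: Analytic inverse problems with finitely many random measurements. arXiv:2608.14324 (2026).

[4] A. Taveira Blomenhofer and A. Casarotti: Nondefectivity of invariant secant varieties. arXiv:2312.12335 (2023).

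[5] W. R. Boland, E. R. Kamgnia and J. S. Kowalik: A conjugate-gradient optimization method invariant to nonlinear scaling. J. Optim. Theory Appl. 27 (1979), 221–230.

[6] W. C. Davidon: Conic approximations and collinear scalings for optimizers. SIAM J. Numer. Anal. 17 (1980), 268–281.

[7] J.-P. Dedieu and M.-H. Kim: Newton's method for analytic systems of equations with constant rank derivatives. J. Complexity 18 (2002), 187–209.

[8] M. L. Green: Generic initial ideals. In: Six Lectures on Commutative Algebra. Birkhäuser, Basel 1998, 119–186.

[9] D. H. Jacobson and W. Oksman: An algorithm that minimizes homogeneous functions of N variables in N + 2 iterations and rapidly minimizes general functions. J. Math. Anal. Appl. 38 (1972), 535–552.

[10] L. Lukšan: Variable metric methods for a class of extended conic functions. Kybernetika 21 (1985), 96–107.

[11] L. Lukšan: Conjugate direction algorithms for extended conic functions. Kybernetika 22 (1986), 31–46.

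[12] S. Milli, L. Schmidt, A. D. Dragan and M. Hardt: Model reconstruction from model explanations. arXiv:1807.05185 (2018).

[13] E. D. Sontag: For differential equations with r parameters, 2r + 1 experiments are enough for identification. J. Nonlinear Sci. 12 (2002), 553–583.
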